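\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bp}{\overline{\pi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Black-box sampling for regularized weakly smooth potentials with known mode takes $\Theta(d^{\alpha}\log\log d)$ function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Black-box Langevin Monte Carlo (LMC) samples from a density proportional to $\exp(-U(x)-\lambda\|x\|^2/2)$ on $\R^d$ without gradients. We determine how many exact values of $U$ this task needs when $U$ is convex, is minimized at the origin, and has an $\alpha$-H\"older gradient with $0<\alpha<1$. Fix $\alpha$, the H\"older constant, $\lambda$, and an accuracy in Wasserstein or total variation distance. As $d\to\infty$, the optimal number of values is $\Theta(d^\alpha\log\log d)$. The lower bound holds for every adaptive randomized sampler. It comes from a chain of about $\log\log d$ directions hidden under a random quadratic. The upper bound is attained by a black-box Langevin method in which the noise of the gradient estimate supplies part of the Brownian motion.
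\end{abstract}
\end{frontmatter}

\section{Introduction}
In many Bayesian models the likelihood is computed by a program that returns values but no derivatives. With a Gaussian prior, or after quadratic regularization, the distribution to be sampled is
\[
\bp(x)\propto e^{-\overline U(x)},\qquad \overline U(x)=U(x)+\frac\lambda2\|x\|^2,\qquad x\in\R^d .
\]
Black-box LMC handles this situation through the recursion
\begin{equation}\label{eq:lmc}
x_{k+1}=x_k-\eta g_k+\sqrt{2\eta}\,\varsigma_k,\qquad \varsigma_k\sim N(0,I_d),
\end{equation}
where $g_k$ estimates the gradient from finite differences along $n$ random directions. Chatterji et al.\ \cite{chatterji} used Gaussian smoothing to analyze LMC when $\nabla U$ is only $\alpha$-H\"older. Doan, Dang and Nguyen \cite{doan} carried this over to \eqref{eq:lmc}, with $p$-generalized Gaussian directions for $1\le p\le2$. Their Wasserstein bound after $K$ steps contains a term of order at least $(\eta/n)^{1/2}d^{1/2+1/p}$, and forgetting the initial point requires $K\eta\gtrsim1$. The bound therefore calls for $nK\gtrsim d^{1+2/p}\ge d^2$ evaluations. They suggest that its dependence on $d$ can be improved.

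The best earlier upper bound we know follows from Gopi, Lee and Liu \cite[Theorem 2.3]{gopi}, who treat Lipschitz $U$. If $U$ is minimized at the origin, their sampler on a ball of radius $O(\sqrt{d/\lambda})$ reaches fixed total variation accuracy with $O(d^\alpha\log^2d)$ values in expectation. The exponent $\alpha$ in the upper bound is thus implicit in their work. Their lower bound concerns evaluations of single terms of a random average, and is tight up to logarithms. For $\alpha=0$ a dimension-free number of values suffices \cite{vence}. Lower bounds for exact values have recently been obtained in optimization \cite{kerger,zhang,dorn}, where the difficulty is to locate an unknown minimizer.

We find the exact order for $0<\alpha<1$. Let $U$ be convex and minimized at the origin, and let $L$ be the H\"older constant of $\nabla U$. For fixed $\alpha,L,\lambda$ and accuracy, and all sufficiently large $d$, the optimal worst-case number $N^*$ of exact values satisfies
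\begin{equation}\label{eq:main}
\frac{c}{\log(8/\alpha)}\;\le\;\frac{N^*}{L^2\lambda^{-1-\alpha}\,d^\alpha\log\log d}\;\le\;\frac{28}{\log(1/\alpha)},
\end{equation}
where $c>0$ is universal. The iterated logarithm has the same origin in both bounds. A displacement of size $r$ changes $\nabla U$ by at most $Lr^\alpha$, and the map $r\mapsto Lr^\alpha$ needs order $\log\log d$ iterations to bring $\sqrt d$ down to a constant.

Several ingredients are adapted from earlier work. Chain potentials and their random rotations are classical in optimization \cite{nesterov,woodworth}. Vectors planted in a Gaussian matrix give query lower bounds in \cite{simchowitz,kacham}, and we control adaptivity through mutual information as in \cite{russo}. Reducing the injected noise to offset gradient noise appears in \cite{vollmer,das}, and a related way to avoid a factor $d$ with scalar feedback appears in \cite{onepoint}. Random evaluation times come from \cite{shen}, and matching endpoints by a change of drift from \cite{arnaudon}.

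Section 2 states the assumptions, constructs the hard potentials and proves the lower bound. Section 3 gives the matching sampler, and Section 4 concludes. The lemmas are proved in the appendices.

\section{Weakly smooth potentials that resist black-box sampling}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$. Appendix A defines the distances and lists the standard inequalities we use. Fix $\alpha\in(0,1)$ and $L,\lambda>0$, and assume the following.

\medskip\noindent
A.1\quad $U:\R^d\to\R$ is convex and differentiable.

\noindent
A.2\quad $\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|^\alpha$ for all $x,y\in\R^d$.

\noindent
A.3\quad $\nabla U(0)=0$.
\medskip

A \emph{sampler with budget $N$} knows $d,\alpha,L,\lambda$. It asks for the exact value of $U$ at no more than $N$ points and returns a point $\hat x$, whose law we call $\nu_U$. Each query and the output may be any measurable function of a random seed and the earlier answers.

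\begin{rem}
A.1 and A.2 are the assumptions of \cite{doan}. A.3 only strengthens the lower bound. Some condition of this kind is needed for a sublinear upper bound. If $U=\ip b\cdot$ with $b\sim N(0,\sigma^2I_d)$, then fewer than $d$ values leave a component of the target mean with variance $\sigma^2/\lambda^2$ unobserved, and $\sigma$ is arbitrary.
\end{rem}

The substitution $x\mapsto\sqrt\lambda\,x$ replaces $(L,\lambda)$ by $(L\lambda^{-(1+\alpha)/2},1)$ and multiplies $W_2$ by $\sqrt\lambda$. We therefore take $\lambda=1$ in all constructions and proofs. The dimension is always large in terms of the fixed parameters. Constants $C$ do not depend on $d$, $U$ or the sampler, and $o(1)$ refers to $d\to\infty$, uniformly in $U$ and the sampler.

We start with the scales. Put
\[
\beta=\frac\alpha8,\qquad m=\Big\lfloor\frac{\log\log d}{2\log(1/\beta)}\Big\rfloor,\qquad r_j=d^{\beta^j/2}\quad(1\le j\le m).
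\]
Then $r_{j+1}=r_j^\beta$ and $r_m\ge\exp(\frac12\sqrt{\log d})$. Hence $\log d$ and $C^m$ are negligible against every fixed positive power of $r_m$. For $j<m$ and a small universal constant $c_0>0$, let
\[
a_j=\frac{r_{j+1}}{r_j},\qquad b_j=r_j^{-1/4}=r_{j+1}^{-2/\alpha},\qquad \kappa=c_0Ld^{(\alpha-1)/2},\qquad \Gamma=\kappa^2d=c_0^2L^2d^\alpha .
\]

Let the vectors $\theta_1,\dots,\theta_m,w\in\R^d$ and the matrix $W\in\R^{d\times d}$ have independent $N(0,1)$ entries. Put $v_j=\theta_j/\sqrt d$, and let $V$ be the matrix with columns $v_j$. The event
\[
\mathcal E=\{\|W\|\le3\sqrt d,\ \|w\|\le2\sqrt d,\ \|V\|\le2\}
\]
has probability $1-o(1)$. Let $h_j$ be the Huber function with $h_j(0)=0$ whose derivative at $s$ is $b_js$ clipped to $[-r_{j+1}^2,r_{j+1}^2]$. With $\ell_j(x)=\ip{v_{j+1}-(a_j/b_j)v_j}x$, define a mask and a chain:
\[
M(x)=\kappa\Big(20\|x\|^2+\frac{x^\top Wx}{\sqrt d}+\ip wx\Big),\qquad
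H(x)=-r_1\ip{v_1}x+\sum_{j<m}h_j(\ell_j(x)).
\]
The $j$th link turns a displacement $r_j$ along $v_j$ into a force $r_{j+1}$ along $v_{j+1}$. Without clipping, $M+H$ would be the quadratic
\[
Q(x)=M(x)-r_1\ip{v_1}x+\tfrac12\,x^\top VJV^\top x .
\]
Here $J\succeq0$ is tridiagonal, with $J_{j,j+1}=-a_j$ and
\begin{equation}\label{eq:diag}
J_{jj}=b_{j-1}+a_j^2/b_j\le2r_j^{-3/2},
\end{equation}
where terms with an index out of range are omitted. Put $\Lambda=r_m^{1/4}$ and
\[
\mathcal Z=\{x:|\ip{v_j}x|\le\Lambda r_j\text{ for all }j\}.
\]
On $\mathcal Z$ we have $|b_j\ell_j|\le2\Lambda r_{j+1}\le r_{j+1}^2$, so $M+H=Q$ there.

It remains to make the potential constant near the origin and uninformative far away. Let $\Phi(y,z)=\max(y,z)+\frac14(1-|y-z|)_+^2$. Let $\chi(s)=2+400(s-2)_+^2$ on $[0,3]$, continued with slope $800$ for $s\ge3$. Writing $s=\|x\|/\sqrt d$, set
\begin{equation}\label{eq:U}
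U(x)=\begin{cases}\kappa d\;\Phi\Big(\dfrac{M(x)+H(x)}{\kappa d},\,\chi(s)\Big),&s\le3,\\[6pt] \kappa d\,\chi(s),&s>3.\end{cases}
\end{equation}

\begin{lem}\label{lem:class}
On $\mathcal E$, the function $U$ satisfies A.1--A.3, and $U=M+H$ for $\frac23\le s\le2$.
\end{lem}
\begin{proof}See Appendix B.1.\end{proof}

Put $\rho=3^{-m}r_m/2$. The next two lemmas say that the target is displaced by at least $\rho$ along the last direction, and that a sampler with a small budget cannot reproduce this displacement.

\begin{lem}\label{lem:target}
With probability $1-o(1)$, the event $\mathcal E$ holds and
\[
\bp\big(\|x\|\le2\sqrt d,\ \ip{v_m}x\ge\rho\big)\ge1-o(1).
\]
\end{lem}
\begin{proof}See Appendix B.2.\end{proof}

\begin{lem}\label{lem:blind}
For every sampler with budget $N=\lfloor\Gamma m/250\rfloor$ run on \eqref{eq:U},
\[
\Pr\big(\mathcal E,\ \|\hat x\|\le3\sqrt d,\ \ip{v_m}{\hat x}\ge\rho/2\big)=o(1),
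\]
where the probability is over both the potential and the seed.
\end{lem}
\begin{proof}See Appendix B.3.\end{proof}

\begin{thm}\label{thm:lower}
There is a universal $c>0$ with the following property. Fix $\alpha\in(0,1)$ and $L,\lambda>0$, and let $d\ge d_0(\alpha,L,\lambda)$. For every sampler with budget at most
\[
\frac{c}{\log(8/\alpha)}\cdot\frac{L^2}{\lambda^{1+\alpha}}\,d^\alpha\log\log d
\]
there is a $U$ satisfying A.1--A.3 for which
\[
\TV(\nu_U,\bp)\ge1-o(1)\qquad\text{and}\qquad W_2(\nu_U,\bp)\ge\lambda^{-1/2}\exp\big(\tfrac13\sqrt{\log d}\big).
\]
\end{thm}
\begin{proof}
For $c=c_0^2/600$ the budget is at most $\lfloor\Gamma m/250\rfloor$. Let
\[
S_1=\{\|x\|\le2\sqrt d,\ \ip{v_m}x\ge\rho\},\qquad S_2=\{\|x\|\le3\sqrt d,\ \ip{v_m}x\ge\rho/2\}.
\]
By Lemmas \ref{lem:target} and \ref{lem:blind} and Markov's inequality, some realization in $\mathcal E$ has $\bp(S_1)=1-o(1)$ and $\nu_U(S_2)=o(1)$. Its potential is admissible by Lemma \ref{lem:class}. Since $S_1\subset S_2$, the total variation bound follows. Since $\|v_m\|\le2$, the distance from $S_1$ to the complement of $S_2$ is at least $\min(\sqrt d,\rho/4)=\rho/4$. Every coupling moves mass $1-o(1)$ this far, so $W_2\ge\rho/5\ge\exp(\frac13\sqrt{\log d})$.
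\end{proof}

\begin{rem}
Theorem \ref{thm:lower} covers every implementation of \eqref{eq:lmc} from values of $U$, whatever the exponent $p$, smoothing radius, batch size and step sizes. The estimator in \cite{doan} is written with values of the smoothed potential; we count the values of $U$ used in their place.
\end{rem}

\section{Optimal black-box sampling for regularized potential}
Now let $U$ be any function satisfying A.1--A.3. Let $\Pi$ be the projection onto the centered ball of radius $3\sqrt d$, and put
\[
f(x)=\nabla U(\Pi x),\qquad G=L(3\sqrt d)^\alpha,\qquad n=\lceil\log^2d\rceil .
\]
Then $\|f\|\le G$, and $f$ is $\alpha$-H\"older with constant $L$. Given a point $x$ and a step size $\eta$, draw independent $\xi_1,\dots,\xi_n,\varsigma\sim N(0,I_d)$ and compute
\[
\omega_i=-\frac\eta n\cdot\frac{U(\Pi x+\mu\xi_i)-U(\Pi x)}\mu .
\]
If $\|\omega\|^2>2\eta$, replace $\omega$ by $0$. Return the increment
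\begin{equation}\label{eq:inc}
S=\sum_{i=1}^n\omega_i\xi_i+\sqrt{2\eta-\|\omega\|^2}\;\varsigma ,
\end{equation}
at a cost of $n+1$ values. The sum is $-\eta$ times the usual Gaussian gradient estimate, and the injected noise is reduced by the amount that this sum already carries. We first analyze the limit $\mu=0$, in which the difference quotient is $\ip{f(x)}{\xi_i}$. Positive $\mu$ is restored in the proof of Theorem \ref{thm:upper}.

\begin{lem}\label{lem:inc}
If $\mu=0$ and $\eta\le n/G^2$, then $S=\sqrt{2\eta}\,Z-\eta g$, where $Z\sim N(0,I_d)$ and
\[
\|\E g-f(x)\|\le2Ge^{-n/14},\qquad \E\|g-f(x)\|^2\le3G^2/n .
\]
\end{lem}
\begin{proof}See Appendix B.4.\end{proof}

Thus the effective variance is of order $G^2/n$, where the plain estimate has $dG^2/n$. The vectors $Z$ and $g$ need not be independent.

A \emph{run} uses a grid $0=t_0<\dots<t_K=T$ with nonincreasing steps $\eta_k=t_{k+1}-t_k\le n/G^2$. It solves one of the linear equations
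\begin{align*}
&dx_t=y_t\,dt,\quad dy_t=-(x_t+y_t)\,dt+dF_t,\quad y_0\sim N(0,I_d)&&\text{(kinetic)},\\
&dx_t=-x_t\,dt+dF_t&&\text{(overdamped)},
\end{align*}
where $y_0$ is drawn afresh and the path $F$ is built one interval at a time. For $1\le k\le K-2$, draw $\tau_k$ uniformly from the preceding interval $[t_{k-1},t_k]$, and let $F_{t_{k+1}}-F_{t_k}$ be the increment \eqref{eq:inc} with $x=x_{\tau_k}$ and $\eta=\eta_k$. For $k=0$ and $k=K-1$, use an independent $N(0,2\eta_kI_d)$ increment. Inside each interval, $F$ is the linear interpolation plus $\sqrt2$ times an independent Brownian bridge. A run costs at most $K(n+1)$ values.

In both cases
\begin{equation}\label{eq:volterra}
x_t=\varphi(t)x_0+\psi(t)y_0+\int_0^t\psi(t-s)\,dF_s .
\end{equation}
For an overdamped run, $\varphi(t)=\psi(t)=e^{-t}$ and $y_0=0$. For a kinetic run, $\psi(t)=\frac2{\sqrt3}e^{-t/2}\sin\frac{\sqrt3t}2$ and $\varphi=\psi'+\psi$. This $\varphi$ vanishes at $T_*=4\pi/(3\sqrt3)<2.5$. At that time the linear dynamics has forgotten $x_0$, as Hamiltonian Monte Carlo for a Gaussian does after a quarter period.

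\begin{lem}\label{lem:contract}
Let $\mu=0$. For a run of either kind with $\Delta:=W_2(\law x_0,\bp)\le\sqrt d$,
\[
W_2(\law x_t,\bp)\le|\varphi(t)|\,\Delta+C(1+\Delta^\alpha),\qquad0\le t\le T,
\]
where $C=C(\alpha,L,T)$.
\end{lem}
\begin{proof}See Appendix B.5.\end{proof}

\begin{lem}\label{lem:finish}
Let $\mu=0$, and fix $R,T\ge1$ and $A\ge2T$. Consider the overdamped run with $K=\lceil AG^2/n\rceil$ and $t_k=T-T(1-k/K)^2$. If $W_2(\law x_0,\bp)\le R$, then
\[
\max\{W_2(\law x_T,\bp),\ \TV(\law x_T,\bp)\}\le R/\sqrt T+CA^{-\alpha/2}+o(1),
\]
where $C=C(\alpha,L,T,R)$ does not depend on $A$.
\end{lem}
\begin{proof}See Appendix B.6.\end{proof}

\begin{thm}\label{thm:upper}
Fix $\alpha,\varepsilon\in(0,1)$ and $L,\lambda>0$. For $d\ge d_0(\alpha,L,\lambda,\varepsilon)$ there is a sampler with budget at most
\[
\frac{28}{\log(1/\alpha)}\cdot\frac{L^2}{\lambda^{1+\alpha}}\,d^\alpha\log\log d
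\]
such that $W_2(\nu_U,\bp)\le\varepsilon$ and $\TV(\nu_U,\bp)\le\varepsilon$ for every $U$ satisfying A.1--A.3.
\end{thm}
\begin{proof}
First let $\mu=0$. Starting at the origin, perform $i_*=\lceil\log\log d/\log(1/\alpha)\rceil$ successive kinetic runs of length $T_*$, each with $\lceil T_*G^2/n\rceil$ equal steps. Each costs at most $3G^2\le27L^2d^\alpha$ values. Let $\Delta_i$ be the maximum of $1$ and the $W_2$ distance to $\bp$ after $i$ runs. Then $\Delta_0\le\sqrt d$ by (F1). Since $\varphi(T_*)=0$, Lemma \ref{lem:contract} gives $\Delta_{i+1}\le C_1\Delta_i^\alpha$ with $C_1=C_1(\alpha,L)\ge1$. In particular its hypothesis persists from run to run. By induction,
\[
\Delta_i\le C_1^{1/(1-\alpha)}d^{\alpha^i/2},\qquad\text{so}\qquad \Delta_{i_*}\le R:=C_1^{1/(1-\alpha)}\sqrt e .
\]
Finish with the run of Lemma \ref{lem:finish}, choosing first $T$ and then $A$ so that both errors are at most $\varepsilon/2$ for large $d$. These choices do not depend on $d$. The last run therefore costs $O(d^\alpha)$ values, and the total is within the budget.

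Now fix $d$ and the grids, and run the algorithms with $\mu>0$ and $\mu=0$ on the same random variables. We claim that their states just before the last interval differ by an amount tending to $0$ in $L_2$ as $\mu\to0$, uniformly in $U$. Take any $\mu_i\to0$ and admissible $U_i$. By the Arzel\`a--Ascoli theorem, along a subsequence $\nabla U_i\to\nabla U$ locally uniformly, with $U$ admissible. By induction over the finitely many steps, the paths for $(U_i,\mu_i)$ and for $(U_i,0)$ both converge almost surely to the path for $(U,0)$. Indeed, the only discontinuity is at $\|\omega\|^2=2\eta$, which has probability zero. Since $\|S\|\le\sqrt{2\eta}(\|\varsigma\|+\sum_i\|\xi_i\|)$, dominated convergence proves the claim.

The last interval is an Ornstein--Uhlenbeck transition of fixed positive length. It maps laws that are close in $W_2$ to laws that are close in both $W_2$ and $\TV$. A small enough $\mu>0$, independent of $U$, thus adds at most $\varepsilon/2$ to each error.
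\end{proof}

\begin{rem}
Theorems \ref{thm:lower} and \ref{thm:upper} give \eqref{eq:main}. For $\alpha\le1/2$ the two sides differ by a universal factor. The sampler uses $p=2$, because Lemma \ref{lem:inc} rests on rotation invariance. So under A.1--A.3 no other $p$ can improve the order of the worst-case cost.
\end{rem}

\section{Conclusion}
For convex potentials with $\alpha$-H\"older gradient, $0<\alpha<1$, and minimizer at the origin, sampling the regularized target to fixed accuracy takes $\Theta(d^\alpha\log\log d)$ exact values. This settles how far the dimension dependence in \cite{doan} can be improved for that target. The result is asymptotic in $d$, and the thresholds $d_0$ from our proofs are very large. We have not treated parameters that vary with $d$, such as the small $\lambda$ needed to approximate the unregularized target. The behavior of the constant as $\alpha\to1$ also remains open.

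\appendix
\section{Distance measures}
For probability measures $P,P'$, the distance $W_2(P,P')$ is the infimum of $\|X-X'\|_{L_2}$ over all couplings. We set $\TV(P,P')=\sup_S|P(S)-P'(S)|$ and $\KL(P\|P')=\int\log\frac{dP}{dP'}\,dP$, and write $I(\cdot\,;\cdot)$ for mutual information. Pinsker's inequality is $\TV^2\le\KL/2$. We also use the following facts, stated for $\lambda=1$ under A.1--A.3.

\medskip\noindent
(F1) \cite{bgl} We have $\KL(\nu\|\bp)\le\frac12\int\|\nabla\log\frac{d\nu}{d\bp}\|^2d\nu$. Moreover $\int\|x\|^2d\bp\le d$, and $\bp(\|x\|\ge\sqrt d+r)\le e^{-r^2/2}$ for $r\ge0$.

\medskip\noindent
(F2) (Donsker--Varadhan.) If $\theta'$ is a copy of $\theta$ independent of $Y$, then $\E\,\phi(\theta,Y)\le I(\theta;Y)+\log\E\,e^{\phi(\theta',Y)}$ for every $\phi\ge0$. Taking $\phi=q1_S$ shows that if $\Pr((\theta',Y)\in S)\le e^{-q}$, then $\Pr((\theta,Y)\in S)\le(I(\theta;Y)+\log2)/q$.

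\medskip\noindent
(F3) \cite{pisier} For a locally Lipschitz function $\phi$ of a standard Gaussian vector and $q\ge2$, we have $\|\phi-\E\phi\|_{L_q}\le C\sqrt q\,\|\nabla\phi\|_{L_q}$ with $C$ universal.

\medskip\noindent
(F4) \cite{asz} If $dX_t=-\nabla\overline U(X_t)dt+\sqrt2\,dB_t$ and $W_2(\law X_0,\bp)\le R$, then $W_2(\law X_T,\bp)\le e^{-T}R$ and $\KL(\law X_T\|\bp)\le R^2/(2T)$.

\medskip\noindent
(F5) (Girsanov; see \cite{lehec}.) If $B$ is a Brownian motion in some filtration and $z$ is progressively measurable, then the law of $B+\int_0^\cdot z_s\,ds$ on $[0,T]$ has divergence at most $\frac12\E\int_0^T\|z_s\|^2ds$ from Wiener measure.

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:class}}
\begin{proof}
In this proof $C$ is universal. On $\mathcal E$ we have $34\kappa I\preceq\nabla^2M\preceq46\kappa I$. The function $H$ is convex. Since $a_j\le b_j$, we have $\|\nabla\ell_j\|\le4$, and so $\|\nabla H\|\le2r_1+4mr_2^2\le\kappa\sqrt d$. As $H(0)=0$,
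\[
17s^2-3s\le\frac{M+H}{\kappa d}\le23s^2+3s .
\]
The function $\Phi$ is convex, is nondecreasing in each argument, and has a Lipschitz gradient. It equals the maximum when its arguments differ by at least $1$. Hence $U$ is constant near the origin and equals $M+H$ for $\frac23\le s\le2$, and the two formulas in \eqref{eq:U} agree for $3\le s\le4$. Both formulas define convex $C^1$ functions, and convexity is a local property. This proves A.1 and A.3.

For A.2, note that
\[
|h_j'(y)-h_j'(z)|\le(b_j|y-z|)^\alpha(2r_{j+1}^2)^{1-\alpha}\le2r_{j+1}^{-2\alpha}|y-z|^\alpha .
\]
So $\nabla H$ has H\"older constant at most $32mr_m^{-2\alpha}=o(1)$. The gradient of $\kappa d\chi(s)$ is $C\kappa$-Lipschitz and bounded by $C\kappa\sqrt d$ on $\R^d$. The same holds for $\nabla M$ on $\{s\le4\}$. On that ball, the two partial derivatives of $\Phi$ lie in $[0,1]$ and are $Cd^{-1/2}$-Lipschitz as functions of $x$. The chain rule gives
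\[
\|\nabla U(x)-\nabla U(y)\|\le C\kappa\min(\|x-y\|,\sqrt d)+o(1)\|x-y\|^\alpha\le(Cc_0L+o(1))\|x-y\|^\alpha
\]
when $x,y$ both lie in $\{s\le4\}$ or both lie in $\{s\ge4\}$. Otherwise, split the segment $[x,y]$ at $s=4$, which costs a factor $2$. A small universal $c_0$ gives A.2.
\end{proof}

\subsection{Proof of Lemma \ref{lem:target}}
\begin{proof}
We first study the Gaussian $\gamma\propto\exp(-Q-\|x\|^2/2)$. Its precision matrix is $A=A_0+VJV^\top$ with $A_0=I+\nabla^2M$, and its mean is $\bar x=A^{-1}(r_1v_1-\kappa w)$. On $\mathcal E$,
\[
I\preceq A_0\preceq A\preceq(1+o(1))I,\qquad\|\bar x\|=o(\sqrt d).
\]
Let $\Sigma=V^\top A_0^{-1}V$ and $\sigma=\tr(A_0^{-1})/d\in[\frac12,1]$. Given $W$ with $\|W\|\le3\sqrt d$, the matrix $\Sigma$ has mean $\sigma I$, and its entries have variance at most $2/d$. So $\|\Sigma-\sigma I\|\le d^{-1/4}$ with probability $1-o(1)$. The identity $AA_0^{-1}V=V(I+J\Sigma)$ gives $V^\top A^{-1}V=(\Sigma^{-1}+J)^{-1}$. Given $V$ and $W$ obeying the bounds in $\mathcal E$, we also have $\E\|\kappa V^\top A^{-1}w\|^2\le4m\kappa^2=o(1)$. Since $r_1d^{-1/4}\to0$, with probability $1-o(1)$,
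\[
\|V^\top\bar x-y\|=o(1),\qquad\text{where}\quad y=r_1(\sigma^{-1}I+J)^{-1}e_1 .
\]

The matrix $\sigma^{-1}I+J$ has diagonal entries in $[1,3]$ and off-diagonal entries $-a_j$, with $a_j\le\frac14$. Its Neumann series writes the $(j,1)$ entry of the inverse as a sum over nearest-neighbor walks from $1$ to $j$. A walk contributes the product of the $a_i$ along its edges, divided by the product of the diagonal entries at the sites it visits. The direct walk gives $y_m\ge3^{-m}r_m=2\rho$. There are at most $2^k$ walks of length $k\ge j-1$, and each contributes at most $(r_j/r_1)4^{-(k-j+1)}$. Hence $0\le y_j\le2^jr_j$.

Consider the open set
\[
\Omega=\big\{\tfrac23\sqrt d<\|x\|<2\sqrt d,\quad|\ip{v_j}x-y_j|<\sqrt{r_m}\ \text{ for all }j\big\}.
\]
It lies in $\mathcal Z$, so $U=Q$ on $\Omega$ by Lemma \ref{lem:class}. Also $\ip{v_m}x\ge\rho$ on $\Omega$. Under $\gamma$ each $\ip{v_j}x$ has variance at most $4$, and $r_m/\log d\to\infty$. Gaussian tail bounds therefore give $\gamma(\Omega^c)\le d^{-10}$. Everywhere $\|\nabla U-\nabla Q\|\le C(\sqrt d+\|x\|)$. By (F1) and the Cauchy--Schwarz inequality,
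\[
\KL(\gamma\|\bp)\le\frac12\int_{\Omega^c}\|\nabla U-\nabla Q\|^2d\gamma\le Cd^{-4}.
\]
Pinsker's inequality now gives $\bp(\Omega)=1-o(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:blind}}
\begin{proof}
\emph{Step 1: exact values as noisy linear measurements.}
In the \emph{quadratic experiment}, queries are answered by \eqref{eq:U} with $Q$ in place of $M+H$. Consider two events:
\begin{itemize}
\item[(a)] some query of norm at most $3\sqrt d$ lies outside $\mathcal Z$;
\item[(b)] $\|\hat x\|\le3\sqrt d$ and $\ip{v_m}{\hat x}\ge\rho/2$.
\end{itemize}
Unless (a) occurs in the quadratic experiment, its queries and output coincide with the true ones. It suffices to show that (a) and (b) have probability $o(1)$ in this experiment.

Let $\mathcal H$ be the Euclidean space of pairs $(D,u)$, where $D$ is a symmetric $d\times d$ matrix and $u\in\R^d$, with squared norm $\|D\|_F^2+\|u\|^2$. The pair $\Xi=((W+W^\top)/2,w)$ is standard Gaussian in $\mathcal H$, and
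\[
Q(x)/\kappa-20\|x\|^2=\ip{(xx^\top/\sqrt d,\,x)}{\Theta+\Xi},
\]
where $\Theta\in\mathcal H$ is defined by
\begin{equation}\label{eq:signal}
\sqrt\Gamma\,\ip{(D,u)}\Theta=-r_1\ip u{\theta_1}-\sum_{j<m}a_j\theta_j^\top D\theta_{j+1}+\frac12\sum_jJ_{jj}\,\theta_j^\top D\theta_j .
\end{equation}
Apply Gram--Schmidt to the pairs $(xx^\top/\sqrt d,x)$ as they are queried. If a pair is already in the span, add a new direction by a fixed rule. This gives adaptively chosen orthonormal directions $(D_t,u_t)$, $1\le t\le N$, and observations
\[
Y_t=\ip{(D_t,u_t)}\Theta+\ip{(D_t,u_t)}\Xi
\]
from which the answers can be computed. Given $\theta=(\theta_j)_j$, the seed and the past, the last term is $N(0,1)$, because its direction is orthogonal to the earlier ones. Call the seed together with $Y_1,\dots,Y_N$ the \emph{transcript}. It determines the directions, the queries and the output.

Let $\PP$ be the joint law of $\theta$ and the transcript. Let $\PP_0$ be the law obtained with the same decision rules and independent $N(0,1)$ noises, but with each $\theta_j^\top D\theta_j$ in \eqref{eq:signal} replaced by $\tr D$. Under $\PP_0$ the signal is affine in each $\theta_j$ separately.

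\emph{Step 2: information moves slowly along the chain.}
Under $\PP_0$, let
\[
I_j(t)=I\big(\theta_j;Y_1,\dots,Y_t\mid\text{seed},(\theta_i)_{i\ne j}\big).
\]
By independence, $I_j(t)$ bounds the mutual information between $\theta_j$ and the transcript up to time $t$. For fixed $D$ with $\|D\|_F\le1$ we have $\E e^{\|D\theta_j\|^2/4}=\det(I-D^2/2)^{-1/2}\le\sqrt2$. So (F2) gives
\begin{equation}\label{eq:dv}
\E\|D_t\theta_j\|^2\le4I_j(t-1)+2 .
\end{equation}
Given the seed, the other $\theta_i$ and the past, $Y_t$ is the sum of a known number, a linear form $\ip{g_t}{\theta_j}$, and an $N(0,1)$ noise. Here
\[
-\sqrt\Gamma\,g_t=a_{j-1}D_t\theta_{j-1}+a_jD_t\theta_{j+1}.
\]
For $j=1$ the first term is replaced by $r_1u_t$, and for $j=m$ the second is absent. By Bayes' formula, the conditional law of $\theta_j$ is Gaussian with covariance at most $I$. Therefore $I_j(t)-I_j(t-1)\le\frac12\E\|g_t\|^2$.

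Put $k_j(t)=36^j(4I_j(t)+2)/r_j^2$, with $k_0\equiv1$ and $k_{m+1}\equiv0$. Using \eqref{eq:dv}, $a_{j-1}r_{j-1}=r_j$ and $a_jr_{j+1}\le r_j$, we get
\[
k_j(t)\le k_j(t-1)+\frac4\Gamma\Big(36\,k_{j-1}(t-1)+\frac{k_{j+1}(t-1)}{36}\Big).
\]
Thus $\max_jk_j$ starts at $1$ and grows by a factor at most $1+145/\Gamma$ per query. As $e^{145N/\Gamma}\le2^m$,
\[
4I_j(N)+2\le2^m36^{-j}r_j^2 .
\]
Together with (F2), this gives the following rule. Suppose that an event depends on $\theta_j$ and the transcript, and that for every fixed transcript it has probability at most $e^{-q}$ over $\theta_j\sim N(0,I_d)$. Then
\begin{equation}\label{eq:rule}
\PP_0(\text{event})\le2^m36^{-j}r_j^2/q .
\end{equation}

\emph{Step 3: the two events under $\PP_0$.}
For fixed $x$ with $\|x\|\le3\sqrt d$, the variable $\ip{v_j}x$ is centered Gaussian with variance at most $9$. Put $q_j=\Lambda^2r_j^2/20$. The probability that one of $N$ such points violates the $j$th constraint of $\mathcal Z$ is at most $2Ne^{-\Lambda^2r_j^2/18}\le e^{-q_j}$. By \eqref{eq:rule},
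\[
\PP_0(\mathrm a)\le20m2^m/\Lambda^2=o(1).
\]
For (b), take $j=m$ and $q=\rho^2/72$. This gives $\PP_0(\mathrm b)\le288\cdot2^{-m}=o(1)$.

\emph{Step 4: from $\PP_0$ to $\PP$.}
The conditional means of $Y_t$ under the two laws differ by
\[
\delta_t=\frac1{2\sqrt\Gamma}\sum_jJ_{jj}\,(\theta_j^\top D_t\theta_j-\tr D_t).
\]
Orthonormality gives $\|\sum_tz_tD_t\|_F\le\|z\|$ for all $z\in\R^N$. Also $2\le q_j\le r_1^{5/2}\le N$. By Lemma \ref{lem:chaos} and \eqref{eq:rule}, with $\PP_0$-probability $1-o(1)$ we have $\sum_t(\theta_j^\top D_t\theta_j-\tr D_t)^2\le CNq_j$ for every $j$. In that case \eqref{eq:diag} gives
\[
\Big(\sum_t\delta_t^2\Big)^{1/2}\le C\sqrt{N/\Gamma}\sum_j\Lambda r_j^{-1/2}\le Cm^{3/2}r_m^{-1/4}=:\epsilon_d=o(1).
\]
Let $\PP_1$ be the law in which $\delta_t$ is added to the mean of $\PP_0$ only while $\sum_{i\le t}\delta_i^2\le\epsilon_d^2$. This is a valid rule, since $\delta_t$ is determined by $\theta$ and the past. The chain rule gives $\KL(\PP_1\|\PP_0)\le\epsilon_d^2/2$. So the event $\{\sum_{t\le N}\delta_t^2\le\epsilon_d^2\}$ also has $\PP_1$-probability $1-o(1)$, and $\PP$ and $\PP_1$ agree on it. Hence $\TV(\PP,\PP_0)=o(1)$, and Step 3 completes the proof.
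\end{proof}

\subsection{Proof of Lemma \ref{lem:inc}}
\begin{proof}
Write $f(x)=\sigma u$ with $\|u\|=1$ and $0\le\sigma\le G$. Let $Y=\frac1n\sum_i\ip u{\xi_i}^2$, so that $\E Y=1$ and $\operatorname{Var}Y=2/n$. Before the possible reset, $\|\omega\|^2=\eta^2\sigma^2Y/n$. Let $E$ be the event that no reset occurs. Then $E^c\subset\{Y>2\}$.

The vector $\omega$ depends only on the components of the $\xi_i$ along $u$. Given these components and $\ip u\varsigma$, the part $S^\perp$ of $S$ orthogonal to $u$ is centered Gaussian, with variance exactly $2\eta$ in every direction of $u^\perp$. Hence $Z=S^\perp/\sqrt{2\eta}+\ip u\varsigma u$ is standard Gaussian, and $S=\sqrt{2\eta}Z-\eta g$ with
\[
g=\Big(\sigma Y1_E+\frac{\sqrt{2\eta}-\sqrt{2\eta-\|\omega\|^2}}\eta\,\ip u\varsigma\Big)u .
\]
The second term is centered given the $\xi_i$, and its second moment is at most $\E\|\omega\|^2/\eta^2\le\sigma^2/n$. Also $|Y1_E-1|\le|Y-1|$. This gives $\E\|g-f(x)\|^2\le3\sigma^2/n$. Finally, the Chernoff bound $\Pr(Y>2)\le e^{-n(1-\log2)/2}$ gives
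\[
\|\E g-f(x)\|\le\sigma\E[Y1_{Y>2}]\le\sigma\sqrt{3\Pr(Y>2)}\le2Ge^{-n/14}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:contract}}
\begin{proof}
We use the Brownian motion $B$ and the residual $\mathcal R$ of Lemma \ref{lem:residual}. To have a Lipschitz drift, let $U'$ be a Gaussian smoothing of $U$, and let $\pi'\propto\exp(-U'-\|x\|^2/2)$. As the smoothing radius tends to zero, $U'\to U$ and $\nabla U'\to\nabla U$ uniformly. We may therefore assume that $\|\nabla U'-\nabla U\|\le1$ and $W_2(\pi',\bp)\le1$.

Couple $X_0\sim\pi'$ optimally with $x_0$, independently of the later randomness. Let $X$ solve the equation of the run, with the same $y_0$ and with $dF_t$ replaced by $\sqrt2\,dB_t-\nabla U'(X_t)dt$. This is a stationary Langevin diffusion, so $X_t\sim\pi'$ for all $t$. By \eqref{eq:volterra},
\[
x_t-X_t=\varphi(t)(x_0-X_0)-\int_0^t\psi(t-s)\big(f(x_s)-\nabla U'(X_s)\big)ds-\int_0^t\psi(t-s)\,d\mathcal R_s .
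\]
The last integral equals $\psi(0)\mathcal R_t+\int_0^t\psi'(t-s)\mathcal R_s\,ds$. Its $L_2$ norm is at most $C$ by Lemma \ref{lem:residual}, because $G^2\sum_k\eta_k^2/n\le T$. Moreover,
\[
\|f(x_s)-\nabla U'(X_s)\|\le L\|x_s-X_s\|^\alpha+L(\|X_s\|-3\sqrt d)_+^\alpha+1 .
\]
The middle term is bounded in $L_2$, by (F1) and $W_2(\pi',\bp)\le1$. Let $D=\sup_{s\le T}\|x_s-X_s\|_{L_2}$, which is finite. Jensen's inequality gives
\[
\|x_t-X_t\|_{L_2}\le|\varphi(t)|(\Delta+1)+C(1+D^\alpha).
\]
Taking the supremum and using $\alpha<1$ yields $D\le C(1+\Delta)$. Substituting this back proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:finish}}
\begin{proof}
We show that $x_T$ is the endpoint of a Langevin diffusion with a small adapted error in its drift. We use the notation of Lemma \ref{lem:residual}, and write $[z]=(\E\int_0^T\|z_s\|^2ds)^{1/2}$. The steps are $\eta_k=T(2(K-k)-1)/K^2\le n/G^2$. For $1\le k\le K-2$,
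\begin{equation}\label{eq:grid}
\eta_{k-1}-\eta_k=\frac{2T}{K^2},\qquad\sqrt{T-t_{k+1}}=\sqrt T\,\frac{K-k-1}K,\qquad\frac{\eta_{k-1}}{\sqrt{T-t_{k+1}}}\le\frac{5\sqrt T}K .
\end{equation}
For $t\in[t_k,t_{k+1})$, let $x_t^\circ=e^{t_k-t}x_{t_k}+\sqrt2\int_{t_k}^te^{s-t}dB_s$. This process is adapted, and $\|x_t^\circ-x_t\|_{L_2}\le2\eta_0G=o(1)$. Hence $\|f(x^\circ_t)-f(x_t)\|_{L_2}=o(1)$.

For $1\le k\le K-2$, define the $\mathcal F_{t_{k+1}}$-measurable vector
\[
Y_k=\int_{t_k}^{t_{k+1}}e^{s-T}g_k\,ds-\int_{t_{k-1}}^{t_k}e^{s-T}f(x_s^\circ)\,ds .
\]
By Lemma \ref{lem:residual}(i), $Y_k$ is the sum of two parts. One is the martingale difference $\zeta_k\int_{t_k}^{t_{k+1}}e^{s-T}ds$, of $L_2$ norm at most $3\eta_kG/\sqrt n$. The other has $L_2$ norm at most
\[
G(\eta_{k-1}-\eta_k)+2G\eta_{k-1}^2+o(1)\eta_{k-1}=2TG/K^2+o(1)\eta_{k-1}.
\]
Spread each $Y_k$ over the remaining time by setting
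\[
u_s=e^{T-s}\sum_{k:\,t_{k+1}\le s}\frac{Y_k}{T-t_{k+1}},\qquad\tilde g_s=f(x_s^\circ)1_{s<t_{K-2}}+u_s .
\]
Use orthogonality for the martingale differences and the triangle inequality for the other parts. With \eqref{eq:grid}, this gives
\[
[u]\le C\Big(\frac G{\sqrt{nK}}+\frac{G\log K}K+o(1)\Big)\le CA^{-1/2}+o(1).
\]
Since $G\sqrt{T-t_{K-2}}=o(1)$, we also have $[\tilde g-f(x)]\le CA^{-1/2}+o(1)$.

Let $d\tilde x_t=-\tilde x_t\,dt-\tilde g_t\,dt+\sqrt2\,dB_t$ with $\tilde x_0=x_0$. The drift $\tilde g$ is adapted, and by construction $\int_0^Te^{s-T}\tilde g_s\,ds=\int_0^Te^{s-T}g(s)\,ds$. Therefore $\tilde x_T=x_T$. At earlier times,
\[
\tilde x_t-x_t=\int_0^te^{s-t}d\mathcal R_s+\int_0^te^{s-t}\big(f(x_s)-\tilde g_s\big)ds .
\]
This has $L_2$ norm at most $CA^{-1/2}+o(1)$, by Lemma \ref{lem:residual}(ii) and $G^2\sum_k\eta_k^2/n\le2T^2/A$.

Next we remove the projection. By Lemma \ref{lem:contract}, we can write $x_t=X+D$ with $X\sim\bp$ and $\|D\|_{L_2}\le C$. By (F1),
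\[
\E\|f(x_t)-\nabla U(x_t)\|^2\le2L^2\,\E(\|X\|-2\sqrt d)_+^{2\alpha}+2L^2d^{\alpha-1}\E\|D\|^2=o(1).
\]
Combining these estimates with A.2, the adapted process $z_t=\tilde g_t-\nabla U(\tilde x_t)$ satisfies $[z]\le CA^{-\alpha/2}+o(1)$, and
\[
d\tilde x_t=-\nabla\overline U(\tilde x_t)\,dt-z_t\,dt+\sqrt2\,dB_t .
\]
Let $X_t$ solve this equation from $x_0$ with $z=0$. Since $\nabla\overline U$ is continuous and monotone, the solution is a unique measurable function of the initial point and the driving path, and $\|\tilde x_T-X_T\|\le\int_0^T\|z_s\|ds$. By (F5), applied conditionally on $x_0$, we have $\KL(\law\tilde x_T\|\law X_T)\le[z]^2/4$. The lemma follows from (F4), Pinsker's inequality and the triangle inequality.
\end{proof}

\subsection{Additional lemmas}
\begin{lem}\label{lem:chaos}
Let $D_1,\dots,D_N$ be fixed symmetric matrices with $\|\sum_tz_tD_t\|_F\le\|z\|$ for all $z\in\R^N$. Let $\theta\sim N(0,I_d)$ and $\Psi^2=\sum_t(\theta^\top D_t\theta-\tr D_t)^2$. Then $\Pr(\Psi^2>CNq)\le e^{-q}$ for $2\le q\le N$, with $C$ universal.
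\end{lem}
\begin{proof}
The function $\sigma(\theta)=\sup_{\|z\|=1}\|\sum_tz_tD_t\theta\|$ is $1$-Lipschitz, and $\E\sigma^2\le\sum_t\E\|D_t\theta\|^2\le N$. By (F3), $\|\sigma\|_{L_q}\le\sqrt N+C\sqrt q\le C\sqrt N$. Moreover $\|\nabla\Psi\|\le2\sigma$ almost everywhere, and $\E\Psi^2\le2N$. A second use of (F3) gives $\|\Psi\|_{L_q}\le C\sqrt{Nq}$. Now apply Markov's inequality to $\Psi^q$.
\end{proof}

For the last lemma, consider a run with $\mu=0$. By Lemma \ref{lem:inc}, its $k$th increment is $\sqrt{2\eta_k}Z_k-\eta_kg_k$, where $g_0=g_{K-1}=0$. Put $g(s)=g_k$ on $[t_k,t_{k+1})$, and define $B$ and $\mathcal R$ by
\[
F_t-F_0=\sqrt2B_t-\int_0^tg(s)\,ds,\qquad\mathcal R_t=\int_0^t\big(g(s)-f(x_s)\big)ds .
\]
Let $\mathcal F_t$ be generated by the initial data, $B$ up to time $t$, and all variables drawn for the intervals completed by time $t$. Given $\mathcal F_{t_k}$, the vector $Z_k$ is standard Gaussian and the $k$th bridge is independent of it. So $B$ is an $(\mathcal F_t)$-Brownian motion. Let $\bar f_k$ be the average of $f(x_s)$ over $[t_k,t_{k+1}]$.

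\begin{lem}\label{lem:residual}
Fix $T$ and suppose that $W_2(\law x_0,\bp)\le\sqrt d$.

(i) For $1\le k\le K-2$ we have $g_k=\bar f_{k-1}+\zeta_k+e_k$, where $\E[\zeta_k\mid\mathcal F_{t_k}]=0$, $\|\zeta_k\|_{L_2}\le3G/\sqrt n$, and $e_k$ is $\mathcal F_{t_k}$-measurable with $\|e_k\|\le2Ge^{-n/14}=o(1)$.

(ii) $\sup_{t\le T}\|\mathcal R_t\|_{L_2}\le3G\big(\sum_k\eta_k^2/n\big)^{1/2}+o(1)$.
\end{lem}
\begin{proof}
(i) Lemma \ref{lem:inc} gives $\|g_k\|_{L_2}\le2G\le\sqrt d$, and (F1) gives $\|x_0\|_{L_2}\le2\sqrt d$. By \eqref{eq:volterra}, $\|x_t-x_s\|_{L_2}\le C\sqrt{d|t-s|}$. For $s,t$ in the same interval, it follows that
\[
\|f(x_t)-f(x_s)\|_{L_2}\le CG\eta_0^{\alpha/2}\le G/\sqrt n ,
\]
because $\eta_0\le n/G^2$ is polynomially small in $d$. With Lemma \ref{lem:inc}, this gives $\|g_k-\bar f_{k-1}\|_{L_2}\le3G/\sqrt n$. The time $\tau_k$ is uniform and independent of $\mathcal F_{t_k}$, so $\E[f(x_{\tau_k})\mid\mathcal F_{t_k}]=\bar f_{k-1}$. Take $\zeta_k=g_k-\E[g_k\mid\mathcal F_{t_k}]$, and bound $e_k$ by the bias estimate of Lemma \ref{lem:inc}.

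(ii) Up to boundary terms of $L_2$ norm at most $4\eta_0G$, the vector $\mathcal R_t$ is a partial sum of the terms
\[
\eta_kg_k-\eta_{k-1}\bar f_{k-1}=\eta_k\zeta_k+\eta_ke_k-(\eta_{k-1}-\eta_k)\bar f_{k-1}.
\]
The $\zeta_k$ are orthogonal in $L_2$. The second terms sum to $o(1)$. The third terms sum to at most $\eta_0G$ in norm, since the steps are nonincreasing. Finally, $\eta_0G\le n/G=o(1)$.
\end{proof}

\end{document}
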